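# How Often Does a Projection Change Face? Sharp Bounds over Submodular Base Polytopes and a Barrier for 0/1 Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Warm-started projection methods save work when consecutive points project onto the same face of a polytope. For linear optimization, the isolation lemma gives this kind of stability over every 0/1 polytope once the cost contains a little noise. For projections, the known guarantee degrades with the square of the number of faces. We ask whether projections obey an isolation lemma.

We first give a bound that depends on the ratio of diameter to pyramidal width instead of the number of faces, and obtain polynomial bounds for matchings, matroid intersection and totally unimodular systems. We next consider an arbitrary submodular base polytope, an arbitrary separable mirror map, and independent noise of density at most $\rho$. A step $d$ then changes at most $2\rho\sum_{i<j}|d_i-d_j|$ sets of the tight chain in expectation, and the constant 2 is optimal in every direction. In contrast, we construct a 0/1 polytope with linear-time linear optimization whose projection is exponentially unstable at every point of a cube of constant side. Finally, we use the positive results to round approximate projections to exact ones, and to run lazy gradient descent exactly with $O(\sqrt T\log T)$ expected calls to a projection oracle.

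## 1 Introduction

Mirror descent and its relatives project a long sequence of nearby points onto one polytope $\mathcal P\subseteq\mathbb R^n$. The expensive part of each projection is finding the face on which it lands. Moondra, Mortagy and Gupta [1] therefore proposed carrying tight inequalities from one projection to the next. They observed experimentally that most of these inequalities do persist.

Their probabilistic explanation [1, Theorem 3 and its proof] draws a point uniformly from a ball of radius $R$. A perturbation of size $\epsilon$ then changes the face with probability at most $\sqrt{2\pi n}\,|\mathcal F|^2\epsilon/R$, where $|\mathcal F|$ is the number of faces. The permutahedron has more than $n!$ faces, so this bound is informative only for extremely small perturbations.

Linear optimization has a much stronger theory. If the costs are independent with densities at most $\rho$, the best vertex of any 0/1 polytope wins by a margin of at least $\epsilon$, except with probability $2n\rho\epsilon$ [2, 3]. A projection, however, can land on a face of any dimension, and an argument about vertices does not control this. We ask:

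> *Does a little noise in the input make the face of a projection stable at a scale that is inverse polynomial in the dimension?*

The answer depends on the polytope, as Table 1 shows. Only the projected point is random. The polytope is never perturbed.

| Polytope | Input distribution | Probability that an $\epsilon$-perturbation can change the face |
|---|---|---|
| Any [1] | Ball of radius $R$ | $\le\sqrt{2\pi n}\,\lvert\mathcal F\rvert^2\epsilon/R$ |
| Any (Theorem 1) | Ball of radius $R$ | $\le 3n(D/\delta)\,\epsilon/R$ |
| Matchings, matroid intersection, totally unimodular systems (Theorem 1) | Ball of radius $R$ | $\le 3n^3\epsilon/R$ |
| Any base polytope, any separable mirror map (Theorem 3) | Independent, densities $\le\rho$ | $\le 8n^2\rho\epsilon$ |
| A 0/1 polytope (Theorem 4) | Cube of side $1/250$ | $1$, for $\epsilon=2^{-\Omega(n)}$ |

*Table 1: Stability of the optimal face. Here $D$ is the diameter and $\delta$ is the pyramidal width.*

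Our contributions are the following.

(i) *General polytopes.* We bound the area of the walls between regions that project to different faces. The condition number $D/\delta$, which governs the speed of away-step Frank-Wolfe, also bounds the instability of the face (Section 3).

(ii) *Submodular base polytopes.* We prove an optimal bound that depends on neither the submodular function nor the mirror map. It is exactly twice the bound for the number of swaps in the sorted order of the input. Without noise, a single line can project onto $2^{n-1}$ different vertices (Section 4).

(iii) *Failure of isolation.* There is no isolation lemma for projections over general 0/1 polytopes, even when linear optimization is easy (Section 5).

(iv) *Toolkit.* The tool INTERPOLATE computes most projections of a slowly moving sequence exactly, without an oracle call. The tool PROBE recovers the optimal face from an approximation of inverse polynomial accuracy. For noisy inputs, this answers the question in [1] about inferring faces of matching polytopes and rounding to them (Section 6).

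**Related work.** Friedlander [4] recently obtained Gaussian stability radii for the optimal *vertex* of a 0/1 polytope, and showed that they are sharp for the assignment problem. Theorem 4 shows that such a result cannot extend to projections. Theorem 2 borrows the translation argument of [4, 5]. Dadush and Hähnle [6] count crossings of a normal fan with wide cones, and Lemma 2 carries their charging idea to faces of all dimensions.

Generic nondegeneracy of convex minimizers is known without rates [7]. The smoothed analyses in [8, 9] perturb the constraint or design matrix. Projection curves have linearly many breakpoints on cubes and simplices [10], but exponentially many in the worst case [11]. Our constructions use doubling as in parametric minimum cut [12] and folding as in [13].

Lemma 4 rests on the classical link between separable minimization and parametric submodular minimization [14, 15]. A similar clamping identity underlies dynamic programming for the fused lasso [16]. Using one random shift to make updates rare goes back to Kalai and Vempala [17]. To our knowledge, [1] has been the best bound on the stability of the face of a projection when only the input is perturbed.

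## 2 Preliminaries

**Faces and cells.** Let $n\ge2$, and let $\mathcal P$ have at least two vertices. Faces are nonempty, and $N(F)$ is the normal cone of a face $F$. We write $\Pi(y)$ for the Euclidean projection and $F(y)$ for the minimal face containing it.

The points with $F(y)=F$ form the set $\operatorname{relint}F+N(F)$ [1, Lemma 1]. Its closure is the *cell* $C_F=F+N(F)$. The two summands lie in complementary orthogonal directions. The cells tile $\mathbb R^n$ [18], and on $C_F$ the map $\Pi$ is the affine projection onto $\operatorname{aff}F$. The *stability radius* is
$$r(y)=\inf\{\|y'-y\|:F(y')\ne F(y)\}=\operatorname{dist}(y,\partial C_{F(y)}).$$

**Bregman projections.** For a mirror map $\phi$, let
$$x(\theta)=\operatorname*{argmin}_{x\in\mathcal P}\ \phi(x)-\langle\theta,x\rangle,\qquad w(\theta)=\theta-\nabla\phi(x(\theta)).$$
Let $F(\theta)$ be the minimal face containing $x(\theta)$. The Bregman projection of $y$ is $x(\nabla\phi(y))$. We place the noise in $\theta$, which equals $y$ in the Euclidean case. Optimality means $w(\theta)\in N(F(\theta))$. Hence
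$$x(\theta+c)=x(\theta)\quad\text{and}\quad w(\theta+c)=w(\theta)+c\qquad\text{for all }c\in N(F(\theta)).\tag{1}$$

We call $\phi=\sum_e\phi_e$ *separable* if each $\phi_e'$ is an increasing bijection from an open interval $I_e$ onto $\mathbb R$, and $\mathcal P$ meets $\prod_eI_e$. The functions $\phi_e$ may differ from each other. This covers the Euclidean, generalized KL and logistic divergences.

**Base polytopes.** Let $|E|=n$, and let $f:2^E\to\mathbb R$ be submodular with $f(\emptyset)=0$. Its base polytope is
$$B(f)=\{x:\ x(S)\le f(S)\ \ \forall S\subseteq E,\ \ x(E)=f(E)\}.$$
The *blocks* at $\theta$ are the classes of elements with equal values of $w(\theta)$. The *tight chain* $\mathcal S(\theta)$ consists of the nonempty proper sets of the form $\{e:w_e(\theta)>\lambda\}$. By Edmonds' greedy theorem, the maximizers of $w(\theta)$ over $B(f)$ are exactly the points at which all sets of $\mathcal S(\theta)$ are tight [14].

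**Lipschitz functions.** A Lipschitz function is differentiable almost everywhere. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree.

## 3 Stability of Projections on General Polytopes

**Definition 1.** The *sharpness* $\tau\in(0,1]$ of $\mathcal P$ is the largest number with the following property. Every face $F\neq\mathcal P$ has a unit vector $u_F\in N(F)$ such that
$$\langle u_F,v-v'\rangle\ge\tau\|v-v'\|\quad\text{for every edge }vv'\text{ with }v\in F,\ v'\notin F.$$

**Lemma 1.** *(a) We have $1/\tau\le D/\delta$.*

*(b) Let $\mathcal P=\{x:Ax\le b\}$, where $b$ is real and $A$ has integer rows of norm at most $\alpha$. If every edge is parallel to an integer vector of norm at most $\beta$, then $1/\tau\le n\alpha\beta$.*

*Proof.* (a) The pyramidal width is the minimum, over faces $F\ne\mathcal P$, of the distance from $\operatorname{aff}F$ to the convex hull of the vertices outside $F$ ([19, Theorem 2] and [20, Lemma 3.3]). Take $u_F$ along a shortest segment between these two sets. It is orthogonal to $F$, and $\langle u_F,v-v'\rangle\ge\delta$ for all vertices $v\in F$ and $v'\notin F$.

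(b) Let $u$ be the sum of a maximal linearly independent set of rows that are tight on $F$. Then $u\in N(F)$ and $\|u\|\le n\alpha$. Suppose $v-v'$ is a positive multiple of an integer vector $g$ with $\|g\|\le\beta$. The chosen rows have nonnegative integer products with $g$. These products are not all zero, since $v'\notin F$. Thus $\langle u,g\rangle\ge1$. ∎

In particular, $1/\tau\le n^2$ for totally unimodular systems and for 0/1 polytopes described by inequalities with coefficients in $\{0,\pm1\}$. The latter include matching and matroid intersection polytopes.

A *wall* is a set $F+N(G)$, where $F$ is a facet of a face $G$. Every facet of a cell is a wall. There may be exponentially many walls, but their total area is small.

**Lemma 2 (Area of the walls).** *For every ball $K$, the total area of the walls inside $K$ is at most $\operatorname{area}(\partial K)/\tau$.*

*Proof.* Fix $F\ne\mathcal P$. The cell $C_F$ has two kinds of facets. Those of the form $F'+N(F)$ are parallel to $u_F$.

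For a facet $F+N(G)$, choose an edge $vv'$ of $G$ with $v\in F$ and $v'\notin F$. The inner unit normal of this facet is the normalized projection of $v-v'$ onto $\operatorname{span}N(F)$. Its inner product with $u_F$ is therefore at least $\tau$.

The constant field $u_F$ has zero net flux out of $C_F\cap K$, so
$$\tau\sum_G\operatorname{area}\big((F+N(G))\cap K\big)\le\operatorname{area}(C_F\cap\partial K).$$
Summing over $F$ counts every wall on the left. ∎

**Theorem 1.** *If $y$ is uniform in any ball of radius $R$, then $\mathbb P[r(y)\le\epsilon]\le 3n\epsilon/(\tau R)$. If $y\sim\mathcal N(z,\sigma^2I)$ for any $z$, then $\mathbb P[r(y)\le\epsilon]\le3\sqrt n\,\epsilon/(\tau\sigma)$.*

The theorem does not require $y$ to be far from $\mathcal P$, and the perturbation may be chosen after seeing $y$. The Gaussian bound is tight up to a constant for $[0,1]^n$ with $z=0$, where $\tau=n^{-1/2}$ and $r(y)\le\min_i|y_i|$.

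For other mirror maps the cells are curved, and we use a margin argument instead.

**Lemma 3.** *Let $F\ne\mathcal P$ and $w\in N(F)+tu_F$. If $\|c-w\|<\tau t$, then all maximizers of $\langle c,\cdot\rangle$ over $\mathcal P$ lie in $F$.*

*Proof.* Every edge $vv'$ leaving $F$ satisfies $\langle c,v-v'\rangle>0$. Let $v$ be a best vertex of $F$ for $c$. No edge at $v$ improves $c$, so $v$ is optimal over $\mathcal P$. The edges of the optimal face at $v$ all lie in $F$, and they span the affine hull of that face. ∎

**Theorem 2.** *Let $\phi$ be $\mu$-strongly convex and $L$-smooth on $\mathcal P$, and let $\theta\sim\mathcal N(z,\sigma^2I)$. For every fixed $d$,*
$$\mathbb P[F(\theta+d)\ne F(\theta)]\le\frac{3(1+L/\mu)\sqrt n\,\|d\|}{\tau\sigma}.$$

Both theorems are proved in Appendix A.

## 4 Bregman Projections over Submodular Base Polytopes

On base polytopes we need neither Gaussian noise nor a condition number, and we can determine the exact rate.

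**Theorem 3 (Isolation for base polytopes).** *Let $\mathcal P=B(f)$ and let $\phi$ be separable. Let $\theta$ have independent coordinates with densities at most $\rho$.*

*(a) For every fixed $d\in\mathbb R^E$,*
$$\mathbb P[F(\theta+d)\neq F(\theta)]\ \le\ \mathbb E\,|\mathcal S(\theta+d)\,\triangle\,\mathcal S(\theta)|\ \le\ 2\rho\sum_{i<j}|d_i-d_j|.$$

*(b) With probability at least $1-8n(n-1)\rho\epsilon$, both $\mathcal S$ and $F$ are constant on $\theta+[-\epsilon,\epsilon]^E$.*

The expected number of pairs of coordinates whose order differs between $\theta$ and $\theta+d$ is at most $\rho\sum_{i<j}|d_i-d_j|$. Part (a) is twice this bound. It adds up along any fixed sequence translated by a single random vector. Along a segment, the total does not depend on how finely the segment is sampled.

For example, the first experiment of [1] has $n=100$, a Gaussian base point of standard deviation 100, and Gaussian perturbations of standard deviation $1/50$. By (a), the chains of two perturbed points differ in at most 1.3 sets in expectation, whatever $f$ is.

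The isolation lemma compares each cost with one threshold determined by the other costs. We compare each dual value $w_i$ with $2(n-1)$ thresholds, which come from deleting and contracting $i$.

**Lemma 4 (Deletion and contraction).** *For $i\ne j$ there are functions $a_{ij}(\theta),b_{ij}(\theta)\in[-\infty,\infty]$, not depending on $\theta_i$, such that*
$$\max(w_i,w_j)=\max(w_i,a_{ij}),\qquad\min(w_i,w_j)=\min(w_i,b_{ij}).$$
*Each of $w_i,a_{ij},b_{ij}$ is nondecreasing in $\theta$. Each is either an infinite constant or 1-Lipschitz in the $\ell_\infty$ norm.*

One difficulty remains. The value $w_i$ may respond very slowly to $\theta_i$, and so it can stay near a threshold for a long time. We handle this by weighting each element by its speed $p_i=\partial w_i/\partial\theta_i\geq 0$. The speeds in each block sum to one.

**Lemma 5 (Weighted isolation).** *(a) For almost every $\theta$, every block $A$ satisfies $\sum_{j\in A}p_j=1$, and $\nabla w_i=\sum_{j\in A}p_je_j$ for all $i\in A$.*

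*(b) Let $\theta$ be as in Theorem 3. Let $J$ be an interval of length at most $\ell$ that is determined by the coordinates other than $\theta_i$. Then $\mathbb E[p_i\mathbf 1\{w_i\in J\}]\le\rho\ell$.*

We prove these lemmas in Appendix B and now deduce the theorem.

**Proof of Theorem 3.** *The chain is constant on the cube.* Call $i$ *critical* if $w_i$ is within $2\epsilon$ of some $a_{ij}$ or $b_{ij}$. By Lemma 4, we have $w_j>w_i$ exactly when $a_{ij}>w_i$, and $w_j<w_i$ exactly when $b_{ij}<w_i$. So if $i$ is not critical, the sign of $w_j-w_i$ is constant on the cube for every $j$.

If every block contains a non-critical element, then the blocks and their order are constant on the cube. Otherwise $\sum_ip_i\mathbf 1\{i\text{ critical}\}\ge1$ almost surely, by Lemma 5(a). By Lemma 5(b), this sum has expectation at most $n\cdot2(n-1)\cdot4\rho\epsilon$.

*The number of changes.* For $\emptyset\ne S\subsetneq E$ and $\ell>0$, put
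$$G_S=\min_{j\in S}w_j-\max_{i\notin S}w_i,\qquad\chi_S=\min\{1,\max\{0,G_S/\ell\}\}.$$
The function $\chi_S$ is Lipschitz. As $\ell\to0$, it tends to the indicator of $S\in\mathcal S(\theta)$.

Almost everywhere, $\nabla\chi_S=0$ unless $0<G_S<\ell$. In that case, let $A$ be the lowest block inside $S$ and let $A'$ be the highest block outside $S$. Lemma 5(a) gives
$$|\langle\nabla\chi_S,d\rangle|=\frac1\ell\Big|\sum_{i\in A',\,j\in A}p_ip_j(d_j-d_i)\Big|\le\frac1\ell\sum_{i\in A',\,j\in A}p_i|d_i-d_j|.$$
An ordered pair $(i,j)$ occurs here for at most one $S$. When it occurs, $0<w_j-w_i<\ell$, and so $w_j=a_{ij}$. By Lemma 5(b),
$$\mathbb E\sum_S|\langle\nabla\chi_S,d\rangle|\le\sum_{i\ne j}\frac{|d_i-d_j|}{\ell}\,\mathbb E\big[p_i\mathbf 1\{a_{ij}-\ell<w_i<a_{ij}\}\big]\le2\rho\sum_{i<j}|d_i-d_j|.$$
The same estimate holds at $\theta+td$ for every $t$. Integrating over $t\in[0,1]$ bounds $\mathbb E\sum_S|\chi_S(\theta+d)-\chi_S(\theta)|$ by the same quantity. Letting $\ell\to0$ gives the second inequality in (a).

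*From chains to faces.* Suppose $\mathcal S$ is constant near $\theta$, and take a small $c\in\operatorname{relint}N(F(\theta))$. By (1), the maximizers of $w(\theta+c)$ form exactly the face $F(\theta)$. They also form the face defined by $\mathcal S(\theta+c)=\mathcal S(\theta)$. So a locally constant chain determines the face.

By the first step, the chain is almost surely locally constant at both $\theta$ and $\theta+d$. This completes (a). For (b), apply the first step with $\epsilon'>\epsilon$ and let $\epsilon'\downarrow\epsilon$. ∎

A small permutahedron attains the bound in (a) in every direction, and attains (b) within a factor of two.

**Proposition 1 (Tightness).** *Let $\theta$ be uniform on $[0,1/\rho]^E$. Consider the Euclidean projection onto $B(f)$ for $f(S)=\eta|S|(n-|S|)$. For every $d$ and every $\gamma>0$ there is $\eta>0$ such that, for all small $t,\epsilon>0$,*
$$\mathbb P[F(\theta+td)\ne F(\theta)]\ge(1-\gamma)\,2\rho t\sum_{i<j}|d_i-d_j|,$$
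*and $F$ is nonconstant on $\theta+[-\epsilon,\epsilon]^E$ with probability at least $(1-\gamma)\,4n(n-1)\rho\epsilon$.*

Without noise the comparison with sorting fails, since the sorted order has at most $\binom n2$ swaps along a line.

**Proposition 2.** *For every $n$ there are a submodular $f$ and a line whose Euclidean projection contains $2^{n-1}$ vertices of $B(f)$.*

Both propositions are proved in Appendix B.

## 5 Polytopes with No Isolation Lemma for Projections

Lemma 1(b) assumes both short constraint normals and short edge directions. We show that neither assumption suffices alone.

**Theorem 4.** *There is $c>0$ for which the following holds in each of the two classes below. For infinitely many $n$, the class contains a polytope $\mathcal P\subseteq\mathbb R^n$ with $r(y)\le2^{-cn}$ at every point of some axis-parallel cube of side $1/250$.*

*(a) Polytopes defined by $O(n)$ inequalities, each with at most three nonzero coefficients, all integers of absolute value at most 8.*

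*(b) 0/1 polytopes over which linear optimization takes $O(n)$ arithmetic operations.*

Draw $y$ uniformly from the cube in (b). As a linear cost, $y$ selects a vertex with margin $\Omega(1/n)$ with constant probability [3]. As a point to be projected, it is exponentially close to a change of face with probability one.

Both examples come from one cone $K\subseteq\mathbb R^N$, where $N=4k+2$. Its coordinates are $s_0,\dots,s_{2k}$ and $g_0,\dots,g_{2k}$, and its constraints are
$$\begin{aligned}8s_j&=s_{j-1}&&(1\le j\le2k),\\ 8g_j&=g_{j-1}&&(1\le j\le k),\\ 8g_j+2|g_{j-1}|&\le s_{j-1}&&(k<j\le2k).\end{aligned}\tag{2}$$
Write each line of (2) as two linear inequalities, and let $\mathcal A$ be the set of their coefficient vectors. Let $Y$ be the unit cube of points $(\hat s,\hat g)$ satisfying
$$\hat s_j\in[3,4]\ \text{ for all }j,\qquad\hat g_j\in[1,2]\ \text{ for }j\le k,\qquad\hat g_j\in[20,21]\ \text{ for }j>k.$$

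Each of the last $k$ levels folds the ratio $g_j/s_j$ by a tent map, which creates exponentially many faces. The first $k$ levels damp the forces exerted by the folds, so that no face can hold the projection for long.

**Lemma 6.** *For all large $k$, the following hold.*

*(a) If $y\in Y$, then $\|\Pi_K(y)\|\le6$ and $y-\Pi_K(y)\in Z:=\sum_{a\in\mathcal A}[0,5]\,a$.*

*(b) The map $\Pi_K$ is not affine on any segment of $Y$ that is parallel to the $g_0$-axis and has length $2^{5-k}$.*

Truncating $K$ gives Theorem 4(a). For Theorem 4(b), we pass to the zonotope $Z$ inside the polar cone and write its coordinates in unary. The proofs are in Appendix C.

## 6 Toolkit to Exploit Stable Faces

In this section all projections are Euclidean.

### 6.1 INTERPOLATE previous projections

We can certify that $\Pi$ is affine on a region without knowing any description of $\mathcal P$.

**Lemma 7 (Interpolation).** *Let $x^i=\Pi(y^i)$ and $w^i=y^i-x^i$. Suppose that*
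$$\langle w^i-w^j,x^i-x^j\rangle=0\quad\text{for all }i,j.\tag{3}$$
*Then $\Pi(\sum_i\lambda_iy^i)=\sum_i\lambda_ix^i$ for all convex weights $\lambda$. Moreover, (3) holds whenever the points $y^i$ lie in one cell.*

*Proof.* The left side of (3) is the sum of the two nonnegative terms $\langle w^i,x^i-x^j\rangle$ and $\langle w^j,x^j-x^i\rangle$. So (3) says that every $x^j$ maximizes every $w^i$, which is true within one cell. It implies that $\sum_i\lambda_ix^i$ maximizes $\sum_i\lambda_iw^i$. This is the optimality condition. ∎

Suppose that $y_1,\dots,y_T$ arrive online, that $\|y_{t+1}-y_t\|_1\le\eta$, and that $T$ is a power of two. We run INTERPOLATE$(1,T)$.

> **Algorithm 1:** INTERPOLATE$(s,\ell)$, which projects $y_s,\dots,y_{s+\ell-1}$.
>
> 1. If $\ell=1$, call the projection oracle on $y_s$ and return.
> 2. Call the oracle on the $2n$ points $y_s\pm\eta\ell e_i$.
> 3. If they satisfy (3), answer all $\ell$ requests using Lemma 7.
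> 4. Otherwise run INTERPOLATE$(s,\ell/2)$ and then INTERPOLATE$(s+\ell/2,\ell/2)$.

**Theorem 5.** *Algorithm 1 always returns exact projections. If $\mathbb P[r(y_t)\le\epsilon]\le\Gamma\epsilon$ for all $t$ and $\epsilon$, then it makes at most $2n(1+2\Gamma\eta T\log_2T)$ oracle calls in expectation.*

*Proof.* The $\ell$ requests lie in the convex hull of the test points, so the answers are exact. A test on an interval of length $\ell$ fails only if $r(y_s)\le\eta\ell$. There are $T/\ell$ dyadic intervals of that length. Hence the expected number of failures is at most $\Gamma\eta T\log_2T$. Each failure creates two recursive calls. ∎

For a fixed sequence translated by one random vector, Theorem 1 gives $\Gamma=3\sqrt n/(\tau\sigma)$ and Theorem 3 gives $\Gamma=8n^2\rho$.

As an application, consider linear losses $c_t$ that are fixed in advance and satisfy $\|c_t\|\le G$. Lazy gradient descent from a random start plays $\Pi(y_t)$, where
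$$y_t=x_0+\xi-\frac{D}{G\sqrt T}\sum_{s<t}c_s,\qquad x_0\in\mathcal P,\qquad\xi\sim\mathcal N\big(0,\tfrac{D^2}{n}I\big).$$
This is follow-the-regularized-leader centered at $x_0+\xi$. Since $\mathbb E\|\xi\|^2=D^2$, its expected regret keeps the optimal order $O(GD\sqrt T)$ [21]. Here $\eta=D\sqrt{n/T}$. So all $T$ projections are computed exactly with $O(n^{5/2}\tau^{-1}\sqrt T\log T)$ expected oracle calls.

### 6.2 PROBE for the optimal face

The rounding tool of [1] uses the small denominators of projections of integer points onto integral base polytopes. A stability radius can play the same role on any polytope.

**Theorem 6.** *Suppose we are given $y$, a number $0<r\le\min\{r(y),D\}$, and a point $z$ with*
$$\|z-\Pi(y)\|\le\frac{\tau r^2}{4\sqrt nD}.$$
*Then $\operatorname{aff}F(y)$ and $\Pi(y)$ can be computed exactly using linear algebra and $O(n^2)$ linear optimizations over $\mathcal P$.*

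The procedure optimizes slight tilts of $y-z$ and collects the resulting vertices (Appendix D). Any known lower bound on $\tau$ may be used in place of $\tau$.

For a matching polytope and Gaussian noise, Theorem 1 shows that an accuracy inverse polynomial in $n$, $1/\sigma$ and $1/p$ suffices with probability $1-p$. Plain Frank-Wolfe reaches this accuracy in polynomially many steps [22].

## 7 Conclusion

A little noise stabilizes the face of a projection on base polytopes, on matching polytopes, and on every polytope with polynomial $D/\delta$. On base polytopes the exact worst-case rate of change is twice that of sorting. On general 0/1 polytopes, projections can remain exponentially unstable under noise that isolates linear optima.

Our bounds for sequences require the steps to be independent of the noise. They therefore do not cover gradients that depend on earlier iterates, and it would be useful to treat that case. The optimal constant in Theorem 3(b) lies between 4 and 8. We have not tested the two tools computationally.

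## A Missing proofs in Section 3

### A.1 Proof of Theorem 1

Let $K$ be the ball. The points of $K$ within $\epsilon$ of $\partial K$ have volume at most $\epsilon\operatorname{area}(\partial K)$.

Consider any other $y\in K$ with $r(y)\le\epsilon$. A nearest boundary point $q$ of its cell lies in $K$ and on some wall, and $y-q$ is orthogonal to that wall. Such points are covered by two-sided prisms of height $\epsilon$ over the walls inside $K$. By Lemma 2, these prisms have volume at most $2\epsilon\operatorname{area}(\partial K)/\tau$. The first bound follows from $\tau\le1$ and $\operatorname{area}(\partial K)/\operatorname{vol}(K)=n/R$.

The first $n$ coordinates of a uniform unit vector in $\mathbb R^{n+2}$ are uniform in the unit ball. Hence $\mathcal N(z,\sigma^2I)$ is a mixture of uniform distributions on balls, where $R^2/\sigma^2$ is chi-squared with $n+2$ degrees of freedom. The second bound follows from
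$$\mathbb E[1/R]\le(\mathbb E[1/R^2])^{1/2}=\frac1{\sigma\sqrt n}.\qquad∎$$

### A.2 Proof of Theorem 2

Put $u_{\mathcal P}=0$ and $\Xi_F=\{\theta:F(\theta)=F\}$. By (1), $\Xi_F+tu_F\subseteq\Xi_F$ for $t>0$. So the union $\mathcal G=\bigcup_F(\Xi_F+tu_F)$ is disjoint. Translating each piece back gives
$$\mathbb P[\theta\in\mathcal G]\ge\mathbb E\exp\Big(-\frac{t\|\theta-z\|}{\sigma^2}-\frac{t^2}{2\sigma^2}\Big)\ge1-\frac{t\sqrt n}{\sigma}-\frac{t^2}{2\sigma^2}.$$
Thus $\mathbb P[\theta\notin\mathcal G]\le\frac32t\sqrt n/\sigma$ for $t\le\sigma$, and this bound is trivial for $t>\sigma$. The same bound holds for $\theta+d$.

The map $x(\cdot)$ is $(1/\mu)$-Lipschitz, so $w(\cdot)$ is $(1+L/\mu)$-Lipschitz. Take any $t>(1+L/\mu)\|d\|/\tau$. If both $\theta$ and $\theta+d$ lie in $\mathcal G$, then (1) and Lemma 3 give $x(\theta+d)\in F(\theta)$ and $x(\theta)\in F(\theta+d)$. The two faces are then equal. A union bound, with $t$ decreasing to its limit, finishes the proof. ∎

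## B Missing proofs in Section 4

Let $h_e=(\phi_e')^{-1}$, which is continuous and strictly increasing on $\mathbb R$. Then $x_e=h_e(\theta_e-w_e)$.

### B.1 Proof of Lemma 4

For $\lambda\in\mathbb R$, define
$$f_{\theta,\lambda}(S)=f(S)-\sum_{e\in S}h_e(\theta_e-\lambda).$$
Let $\mathcal L$ be a nonempty family of sets closed under union and intersection.

*Minimizers are nested.* Suppose $\theta'_e-\lambda'>\theta_e-\lambda$ for all $e$. Let $S$ and $S'$ minimize $f_{\theta,\lambda}$ and $f_{\theta',\lambda'}$ over $\mathcal L$, respectively. Add the inequalities
$$f_{\theta,\lambda}(S)\le f_{\theta,\lambda}(S\cap S'),\qquad f_{\theta',\lambda'}(S')\le f_{\theta',\lambda'}(S\cup S'),$$
and use submodularity. This gives
$$\sum_{e\in S\setminus S'}\big(h_e(\theta'_e-\lambda')-h_e(\theta_e-\lambda)\big)\le0.$$
Every summand is positive, so $S\subseteq S'$.

*Thresholds.* Let $w^{\mathcal L}_j(\theta)$ be the supremum of those $\lambda$ for which some minimizer of $f_{\theta,\lambda}$ over $\mathcal L$ contains $j$. By nesting, $j$ lies in every minimizer for smaller $\lambda$ and in none for larger $\lambda$.

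Nesting also shows that $w_j^{\mathcal L}$ is nondecreasing in $\theta$. By definition, $w^{\mathcal L}_j(\theta+c\mathbf 1)=w^{\mathcal L}_j(\theta)+c$. These two properties make $w_j^{\mathcal L}$ either an infinite constant or 1-Lipschitz in $\ell_\infty$.

*The unrestricted threshold is $w_j$.* Since $x\in B(f)$,
$$f_{\theta,\lambda}(S)\ge\sum_{e\in S}\big(h_e(\theta_e-w_e)-h_e(\theta_e-\lambda)\big).$$
The summand for $e$ has the sign of $\lambda-w_e$, and equality holds for the tight set $\{w>\lambda\}$. Hence every minimizer over $2^E$ lies between $\{w>\lambda\}$ and $\{w\ge\lambda\}$. So $w_j^{2^E}=w_j$.

*Conclusion.* Let $a_{ij}=w_j^{\mathcal L}$ for $\mathcal L=\{S:i\notin S\}$, and let $b_{ij}=w_j^{\mathcal L}$ for $\mathcal L=\{S:i\in S\}$. On either family, changing $\theta_i$ changes $f_{\theta,\lambda}$ by a constant. So neither threshold depends on $\theta_i$.

For $\lambda>w_i$, no unrestricted minimizer contains $i$. The unrestricted minimizers are then exactly the minimizers over the first family. This gives $\max(w_i,w_j)=\max(w_i,a_{ij})$. For $\lambda<w_i$, every unrestricted minimizer contains $i$, which gives the second identity in the same way. ∎

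### B.2 Proof of Lemma 5

(a) Fix an ordered partition into blocks that occurs for some $\theta$, and let $X$ be the Borel set on which it occurs. Let $A$ be one of its blocks, and let $S$ be the union of the higher blocks. On $X$, the common value $\omega$ of $w$ on $A$ solves
$$\sum_{e\in A}h_e(\theta_e-\omega)=f(S\cup A)-f(S).$$
The left side is continuous and strictly decreasing in $\omega$, and its range does not depend on $\theta$. So the equation defines a function $\omega(\theta)$ on all of $\mathbb R^E$.

This function depends only on the coordinates in $A$, is nondecreasing, and satisfies $\omega(\theta+c\mathbf 1)=\omega(\theta)+c$. It is therefore Lipschitz, and its gradient, wherever it exists, is a probability vector supported on $A$. For $i\in A$ we have $w_i=\omega$ on $X$. Hence $\nabla w_i=\nabla\omega$ almost everywhere on $X$. There are finitely many ordered partitions, so (a) follows.

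(b) Condition on the other coordinates. The map $\theta_i\mapsto w_i$ is nondecreasing and absolutely continuous. Hence $\int p_i\mathbf 1\{w_i\in J\}\,d\theta_i\le\ell$. The density of $\theta_i$ is at most $\rho$, which gives the claim. ∎

### B.3 Proof of Proposition 1

The greedy vertex for $\theta$ assigns $\eta(n-2k+1)$ to the $k$-th largest coordinate. Consecutive values differ by $2\eta$. Suppose that all pairs of coordinates other than $\{i,j\}$ differ by more than $3\eta$.

If $|\theta_i-\theta_j|\ge2\eta$, then this vertex $v$ is the projection, because $\theta-v$ is sorted in the same order as $\theta$. If $|\theta_i-\theta_j|<2\eta$, move $v_i$ and $v_j$ toward each other, each by $\eta-|\theta_i-\theta_j|/2\in(0,\eta]$. This makes $w_i=w_j$ and preserves the order of the other values. The projection then lies in the relative interior of an edge.

So the face changes whenever $\theta_i-\theta_j$ crosses $2\eta$ or $-2\eta$. For each unordered pair and each sign, consider the event that the step $td$ makes this crossing while all other pairs differ by more than $4\eta$. For small $t$, these $n(n-1)$ events are disjoint.

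The difference $\theta_i-\theta_j$ has density $\rho(1-\rho|u|)$ at $u$. Given $\theta_i$ and $\theta_j$, the separation condition fails with probability $O(n^2\rho\eta)$. Each event therefore has probability
$$(1-O(n^2\rho\eta))\,\rho t|d_i-d_j|.$$
For the cube, require instead that $\theta_i-\theta_j$ be within $2\epsilon$ of $\pm2\eta$. This replaces $t|d_i-d_j|$ by $4\epsilon$. Choosing $\eta$ small proves both claims. ∎

### B.4 Proof of Proposition 2

We use induction, starting from a single element. Suppose the points $y+t_kd$ project onto distinct vertices $v_k$ of $B(f)$. Reparametrize the line so that all $t_k\in(-1,0)$. Choose $M$ so that $m=d-M\mathbf 1$ has negative entries. Add an element $e$ and set
$$f'(S)=f(S),\qquad f'(S\cup\{e\})=f(S)+m(S)\qquad(S\subseteq E).$$
Both restrictions are submodular, and the marginal value of $e$ decreases as $S$ grows. So $f'$ is submodular. The faces of $B(f')$ that minimize and maximize $x_e$ are the disjoint sets
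$$B(f)\times\{m(E)\}\qquad\text{and}\qquad(B(f)+m)\times\{0\}.$$

Consider the line $(y+td,Ht)$. For $H$ large, its projection lies on the first face at every time $t_k$ and on the second face at every time $t_k+1$. Indeed, the projection onto the relevant face then satisfies the optimality inequality at each of the finitely many vertices outside that face.

Adding a multiple of $\mathbf 1$ to a point does not change its projection onto $B(f)$. So these projections are the vertices $(v_k,m(E))$ and $(v_k+m,0)$. The number of vertices has doubled. ∎

## C Missing proofs in Section 5

### C.1 Proof of Lemma 6

Let $y=(\hat s,\hat g)\in Y$ and $z=(s,g)=\Pi_K(y)$.

*The projection is bounded.* By (2), $s_j=8^{-j}s_0$ for all $j$, and $g_j=8^{-j}g_0$ for $j\le k$. Also $g_j\le s_j$ for $j>k$. Since $K$ is a cone and the entries of $y$ are positive,
$$\|z\|^2=\langle y,z\rangle\le\Big(\frac{32}7+\frac38\Big)|s_0|+\frac{16}7|g_0|\le6\|z\|.$$
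Hence $\|z\|\le6$, and every entry of $y-z$ has absolute value at most 27.

*The multipliers are bounded.* By the KKT conditions,
$$y-z=\sum_{j=1}^{2k}\mu_j(8e_{s_j}-e_{s_{j-1}})+\sum_{j=1}^{k}\nu_j(8e_{g_j}-e_{g_{j-1}})+\sum_{j=k+1}^{2k}\sum_{\pm}\lambda_j^\pm(8e_{g_j}\pm2e_{g_{j-1}}-e_{s_{j-1}}),$$
where $\lambda_j^\pm\ge0$. Put $\nu_j=\lambda_j^++\lambda_j^-$ for $j>k$, and let $M$ be the largest of the numbers $|\mu_j|$ and $|\nu_j|$. For $j\ge1$, the coordinates $s_j$ and $g_j$ of this equation give
$$|8\mu_j-(\hat s_j-s_j)|\le2M,\qquad|8\nu_j-(\hat g_j-g_j)|\le2M.$$
So $8M\le27+2M$, that is, $M\le4.5$. This proves (a).

*Every fold is tight.* For $j>k$ we have $8\nu_j\ge20-6-9>0$. Complementary slackness gives
$$8g_j=s_{j-1}-2|g_{j-1}|\qquad(k<j\le2k).\tag{4}$$

*The ratio $q=g_0/s_0$ follows the input.* Let $v=(1,8^{-1},\dots,8^{-k},0,\dots,0)\in\mathbb R^{2k+1}$. The vectors $(v,0)$ and $(0,v)$ are orthogonal to all constraint vectors except those of level $k+1$. Pairing them with the KKT equation gives
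$$\big|\langle\hat s,v\rangle-\|v\|^2s_0\big|\le9\cdot8^{-k},\qquad\big|\langle\hat g,v\rangle-\|v\|^2g_0\big|\le9\cdot8^{-k}.$$
On $Y$ we have $\langle\hat s,v\rangle\in[3,32/7]$ and $\langle\hat g,v\rangle/\langle\hat s,v\rangle\in[1/4,2/3]$. So for large $k$, uniformly on $Y$, we have $s_0>0$ and
$$q=\frac{\langle\hat g,v\rangle}{\langle\hat s,v\rangle}+O(8^{-k})\in(0,1).\tag{5}$$

*The last coordinate oscillates.* Let $\Psi(q)=1-2|q|$. By (2) and (4), we have $g_{2k}/s_{2k}=\Psi^k(q)$, where $\Psi^k$ is the $k$-th iterate. This iterate takes the values $-1$ and $1$ alternately on the grid $-1+i2^{1-k}$, $0\le i\le2^k$.

Along a segment as in (b), equation (5) shows that $q$ changes by at least
$$\tfrac7{32}\,2^{5-k}-O(8^{-k})\ge3\cdot2^{1-k}.$$
By continuity, $q$ passes through three consecutive grid points in order. The coordinate $g_{2k}$ has alternating signs at these three points, so it is not affine on the segment. ∎

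### C.2 Proof of Theorem 4

The projection is affine on each cell. So if it is not affine on some segment of length $\ell$ containing $y$, then $r(y)\le\ell$.

(a) Take $\mathcal P=K\cap[-6,6]^N$. By Lemma 6(a), $\Pi_{\mathcal P}=\Pi_K$ on $Y$. By Lemma 6(b), $r(y)\le2^{5-k}$ throughout $Y$.

(b) *The zonotope.* By Moreau's decomposition, $y-\Pi_K(y)$ is the projection of $y$ onto the polar cone $\operatorname{cone}(\mathcal A)$. This cone contains $Z$, so Lemma 6(a) gives
$$\Pi_Z(y)=y-\Pi_K(y)\qquad(y\in Y).\tag{6}$$
We have $Z=\operatorname{conv}\Lambda$, where $\Lambda=\{\sum_a\lambda_aa:\lambda\in\{0,5\}^{\mathcal A}\}$. In each coordinate, the absolute values of the entries of the vectors in $\mathcal A$ sum to at most 20. Thus $\Lambda\subseteq\mathbb Z^N\cap[-100,100]^N$.

*The 0/1 polytope.* Let $m=250$ and $n=mN$. Split the $n$ coordinates into $N$ groups of size $m$. Let $U:\mathbb R^n\to\mathbb R^N$ sum each group, so that $UU^\top=mI$. Write $\bar x=Ux-\frac m2\mathbf 1$, and define
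$$\mathcal P=\operatorname{conv}\{x\in\{0,1\}^n:\bar x\in\Lambda\}\ \subseteq\ \mathcal Q=\{x\in\mathbb R^n:\bar x\in Z\}.$$
Write $Y=\prod_iY_i$. Let $Y'$ be the cube in which every coordinate of group $i$ ranges over $\frac12+Y_i/m$. This cube has side $1/m$, and $\bar y\in Y$ for every $y\in Y'$.

*The projection.* For $y\in Y'$,
$$\Pi_{\mathcal Q}(y)=y+\tfrac1mU^\top\big(\Pi_Z(\bar y)-\bar y\big).$$
This is a convex combination of the points $y^\zeta=y+\frac1mU^\top(\zeta-\bar y)$ with $\zeta\in\Lambda$. Every coordinate of $y^\zeta$ is within $101/m<1/2$ of $1/2$. Its group sums are the integers $\zeta_i+m/2$.

A point of $[0,1]^n$ with integer group sums is a convex combination of 0/1 vectors with the same group sums. Hence $y^\zeta\in\mathcal P$. It follows that $\Pi_{\mathcal P}=\Pi_{\mathcal Q}$ on $Y'$, and so
$$\overline{\Pi_{\mathcal P}(y)}=\Pi_Z(\bar y)\qquad(y\in Y').\tag{7}$$

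*Instability.* Fix $y\in Y'$. Moving all coordinates of the group $g_0$ to their upper endpoints, or all to their lower endpoints, changes their sum by at least $1/2$ in one of the two cases. Move linearly in that direction until the sum has changed by $2^{5-k}$.

This segment lies in $Y'$ and has length at most $2^{5-k}$. Its image under $y\mapsto\bar y$ is a segment as in Lemma 6(b). By (6) and (7), $\Pi_{\mathcal P}$ is not affine on it. Thus $r(y)\le2^{5-k}$, while $n=250(4k+2)$.

*Linear optimization.* Given $\zeta\in\Lambda$, the best 0/1 vector selects the $\zeta_i+m/2$ largest costs in group $i$. The entries of $\zeta$ at $s_j$ and $g_j$ depend only on the coefficients $\lambda_a$ of levels $j$ and $j+1$. Each level has four such coefficients. Dynamic programming with 16 states per level therefore finds an optimum in $O(n)$ operations. ∎

## D Missing proofs in Section 6

**Proof of Theorem 6.** Write $x=\Pi(y)$, $w=y-x$ and $F=F(y)$. Put $c=y-z$ and $t=\tau r/2$.

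The procedure PROBE maintains the affine hull $H$ of the vertices found so far, starting from one maximizer of $c$. In each round, it takes an orthonormal basis of the directions orthogonal to $H$. It maximizes $c+tg$ and $c-tg$ for each basis vector $g$, and adds the resulting vertices to $H$. When $H$ stops growing, it returns the projection of $y$ onto $H$. There are at most $n+1$ rounds, each with at most $2n$ optimizations. It suffices to show that the final $H$ equals $\operatorname{aff}F$.

*All vertices found lie in $F$.* This is trivial if $F=\mathcal P$. Otherwise, the ball of radius $r$ around $y$ lies in $C_F$, so $w-ru_F\in N(F)$. Every queried cost is within $\tau r/4+t<\tau r$ of $w$. Lemma 3 applies.

*The hull grows until it equals $\operatorname{aff}F$.* Suppose $H\ne\operatorname{aff}F$. Choose a unit vector $h$ parallel to $F$ and orthogonal to $H$. After possibly negating $h$, some basis vector $g$ satisfies $\langle g,h\rangle\ge1/\sqrt n$. Since $y\pm rh\in C_F$, the points $x^\pm=x\pm rh$ lie in $F$.

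Let $v^\pm$ be the vertices found for $c\pm tg$. Then $\langle c\pm tg,v^\pm-x^\pm\rangle\ge0$. Also $\langle w,v^\pm-x^\pm\rangle=0$, because both points lie in $F$. Therefore
$$\pm t\langle g,v^\pm-x^\pm\rangle\ge-\|c-w\|D.$$
Adding the two inequalities gives
$$\langle g,v^+-v^-\rangle\ge\frac{2r}{\sqrt n}-\frac{2\|c-w\|D}{t}\ge\frac r{\sqrt n}>0.$$
Since $g$ is orthogonal to $H$, at least one of $v^+$ and $v^-$ lies outside $H$. ∎
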